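# Exact Separable Convex Minimization over Polytopes by Variable Fixing with Subproblem Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the Bitran–Hax variable fixing method from one knapsack equation to general polytopes. The objective is a separable closed convex function of $n$ variables. It is accessed through exact solvers for equality-constrained subproblems and for one-dimensional subproblems. We assume that Lagrange multipliers exist and that suitable intervals containing them are known. If the polytope has an integer constraint matrix with entries bounded by $M$ and is given by a linear optimization oracle, a deterministic algorithm finds an exact solution from at most $n$ equality-constrained subproblems, and all its other work is polynomial in $n$ and $\log M$. For arbitrary real equations and finite bounds, a randomized algorithm needs on average at most $1.59n+3$ equality-constrained subproblems and $O(n^5)$ one-dimensional ones, although its arithmetic work may be exponential. None of these bounds depends on the objective or the right-hand sides.

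**Key Words.** Separable programming, variable fixing, active set identification, oracle complexity, strongly polynomial algorithms.

## 1 Introduction

We consider the *separable convex program*

$$\text{P:}\quad \min\ f(x):=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad x\in S, \tag{1}$$

where $S\subset\mathbb R^n$ is a nonempty polytope and each $f_i:\mathbb R\to(-\infty,\infty]$ is closed, proper and convex. The main example is

$$S=\{x: Ax=r,\ l\le x\le u\},\qquad l,u\in\mathbb R^n. \tag{2}$$

When $A$ has one row, P is the continuous knapsack problem (Ref. 1). The variable fixing method of Bitran and Hax (Ref. 2), analyzed for quadratic $f$ by Kiwiel (Ref. 3), repeatedly solves a *restricted subproblem*, in which some variables are fixed and the bounds on the others are ignored. Comparing the violations of the lower and upper bounds then identifies another variable that can be fixed permanently. Thus about $n$ equality-constrained subproblems give an exact solution, however badly the data are scaled. The decomposition algorithm (Refs. 4–5) does the same for polymatroids. It is natural to ask whether general constraints admit such a reduction.

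For general constraints, scaling methods (Ref. 6) give approximate solutions at a cost that depends on the accuracy. Some nonalgebraic oracle is needed to avoid this dependence, even for one equation (Ref. 7). Végh (Ref. 8) obtained exact solutions for network flows with differentiable costs that are linear or strictly convex. Besides a solver for restricted subproblems, he assumes a second black box that measures the error of their solutions over the whole network, and he implements both for quadratic costs and Fisher markets. Cui, Li and Miao (Ref. 9) treat explicit integer matrices, but only quadratic $f$. The strongly polynomial methods of Refs. 10–12 concern linear $f$. For general $f$ and $A$, the best bounds we know on the number of subproblems are the subexponential ones for abstract optimization problems (Ref. 13).

We give two reductions. Neither requires differentiability or strict convexity, and both supplement the restricted subproblems with subproblems in a single unknown.

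First, let $S$ be defined by integer inequalities with coefficients bounded by $M$ and arbitrary real right-hand sides. There may be exponentially many inequalities, since we use only a linear optimization oracle. Given a suitable box containing the multipliers, Theorem 4.1 solves P with at most $n$ restricted subproblems and with further work polynomial in $n$ and $\log M$. The main new step shows that polynomially many one-constraint knapsack subproblems determine the order of magnitude of the error of a restricted solution. No error oracle is needed.

Second, the dependence on the matrix can be removed from the number of subproblems altogether. Suppose that multipliers exist and that the domain and range of each $\partial f_i$ are known. Theorem 5.1 solves P over any explicit polytope with $\nu$ faces using an expected number of at most $\log_2\nu+3$ restricted subproblems. For (2) this is at most $1.59n+3$, whatever the real matrix $A$. This result uses additional one-dimensional oracles and gives no polynomial bound on arithmetic work.

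Section 2 collects basic facts. Sections 3–4 present and analyze the first algorithm, and Section 5 the second. Section 6 discusses their antecedents and limitations.

## 2 Basic Properties of the Problem

We write $\|\cdot\|$ for the maximum norm. A *box* is a product of nonempty closed intervals, possibly unbounded. Faces are nonempty, and $\operatorname{lin}\Phi$ is the subspace parallel to the affine hull $\operatorname{aff}\Phi$. An *operation* is an arithmetic operation or comparison on real numbers.

Define

$$\varphi_i(\eta):=\sup_\xi\{-\eta\xi-f_i(\xi)\},\qquad X_i(\eta):=\operatorname*{Argmin}_\xi\{f_i(\xi)+\eta\xi\},$$

and put $\varphi(y):=\sum_i\varphi_i(y_i)$ and $X(y):=\prod_iX_i(y_i)$. By conjugacy,

$$\xi\in X_i(\eta)\iff-\eta\in\partial f_i(\xi)\iff\eta\text{ minimizes }\varphi_i(\cdot)+\xi\,\cdot\,, \tag{3}$$

$$\xi\in X_i(\eta),\ \xi'\in X_i(\eta')\ \Longrightarrow\ (\xi-\xi')(\eta-\eta')\le0. \tag{4}$$

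The set $\operatorname{dom}X_i:=\{\eta:X_i(\eta)\ne\emptyset\}$ is an interval. The union of the sets $X_i(\eta)$ over any interval of values $\eta$ is also an interval. Indeed, $f_i$ has a subgradient at any point strictly between two members of the union, and (4) places the corresponding $\eta$ in the given interval.

For a polyhedron $Q$, let $h_Q(y):=\sup_{x\in Q}y^Tx$. We call $(x,y)$ an *optimal pair* for $Q$, and $y$ a *multiplier*, if

$$x\in Q\cap X(y),\qquad y^Tx=h_Q(y).$$

The duality gap $f(x)+\varphi(y)+h_Q(y)$ is nonnegative for $x\in Q$ and vanishes exactly at optimal pairs. Hence, if one optimal pair exists, the multipliers form the closed set of minimizers of $\varphi+h_Q$, and every multiplier pairs with every minimizer of $f$ on $Q$.

We use the following existence theorem, which goes back to Minty. It is proved for subspaces in Ref. 14, and slack variables give the stated form.

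**Theorem 2.1.** An optimal pair for $Q$ exists if $Q$ meets $\operatorname{dom}\partial f$ and $h_Q(y)<\infty$ for some $y\in\operatorname{dom}X$.

In particular, P has an optimal pair whenever $f$ is subdifferentiable at some point of $S$.

We access $f$ through the following oracles. They are called only when their outputs exist.

**O1. Evaluation.** Given $i$ and $\eta$, return $\varphi_i(\eta)\in(-\infty,\infty]$.

**O2. Knapsack subproblem.** Given $y,c\in\mathbb R^n$ and $\beta$, minimize $f(x)+y^Tx$ subject to $c^Tx\le\beta$. Return the least $t\ge0$, together with a point $b$, for which
$$b\in X(y+tc),\qquad c^Tb\le\beta,\qquad t(\beta-c^Tb)=0.$$

**O3. Restricted subproblem.** Given $\operatorname{aff}\Phi$ for a face $\Phi$ of $S$, and $e\in\mathbb R^n$, minimize $f(x)+e^Tx$ on $\operatorname{aff}\Phi$. Return $\hat x\in\operatorname{aff}\Phi$ and $w\perp\operatorname{lin}\Phi$ with $\hat x\in X(w+e)$.

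Oracles O1 and O2 are one-dimensional, the unknown in O2 being $t$. In the case (2), $\operatorname{aff}\Phi$ is defined by $Ax=r$ and by fixing some variables at their bounds. So O3 with $e=0$ is the analogue of subproblem (7) of Ref. 3.

Fix an integer $M\ge1$ and put $\kappa:=(nM)^n$. An *$M$-polyhedron* is a nonempty set $\{x:Cx\le d\}$ with $C$ integer, $|C_{ji}|\le M$ and $d$ real. Its faces and their affine hulls are again $M$-polyhedra. An integer vector $g$ is *short* if $\|g\|\le\kappa$.

**Lemma 2.1.** Let $Q=\{x:Cx\le d\}$ be an $M$-polyhedron. Then:

(a) The cone of feasible directions at each point of $Q$ is generated by short vectors.

(b) For every real vector $\mu$, the pair $(C^T\mu,\mu)$ is a finite sum of pairs $(g,\gamma)$ in which $g=C^T\gamma$ is a positive multiple of a short vector. The sum is *conformal*: each nonzero component of a term has the sign of the corresponding component of the sum.

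**Proof.** For (a), intersect the cone with each orthant and apply Cramer's rule to the extreme rays. For (b), decompose the pair conformally into vectors of minimal support in the kernel of $[-I,\ C^T]$ (Ref. 15). Each is proportional to a vector whose nonzero entries are $n\times n$ minors up to sign, and these are at most $n!M^n\le\kappa$ in absolute value. □

**Lemma 2.2.** Let $Q$ be an $M$-polyhedron that has an optimal pair. If $\tilde x\in Q\cap X(v+s)$ and $v^T\tilde x=h_Q(v)$, then some multiplier $y$ satisfies $\|y-v\|\le n\kappa\|s\|$.

**Proof.** Choose an optimal pair $(x,y)$ minimizing $\|y-v\|_1$. Write $y=C^T\mu$ and $v=C^T\tilde\mu$, where $\mu,\tilde\mu\ge0$ are supported on rows tight at $x$ and $\tilde x$, respectively. Decompose $(y-v,\mu-\tilde\mu)$ by Lemma 2.1(b). We claim that each term $(g,\gamma)$ with $g\neq0$ has an index $i$ with

$$g_i\ne0,\qquad |y_i-v_i|\le|s_i|. \tag{5}$$

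Put $z:=x-\tilde x$. If $\gamma_j>0$, row $j$ is tight at $x$, and if $\gamma_j<0$, it is tight at $\tilde x$. Thus $\gamma_j(Cz)_j\ge0$ for all $j$. If the claim fails, every nonzero $g_i$ has the sign of $y_i-v_i-s_i$, so $g_iz_i\le0$ by (4). Since $g^Tz=\gamma^TCz$, all these products vanish.

Consequently every row with $\gamma_j\ne0$ is tight at $x$, and $x_i=\tilde x_i$ whenever $g_i\ne0$. For small $\epsilon>0$, the vector $\mu-\epsilon\gamma$ is therefore nonnegative and supported on rows tight at $x$. Also $x\in X(y-\epsilon g)$ by (3), because $y_i-\epsilon g_i$ lies between $y_i$ and $v_i+s_i$. So $y-\epsilon g$ is a multiplier closer to $v$, a contradiction.

Assign each term with $g\ne0$ to an index satisfying (5). Then $\|g\|\le\kappa|g_i|$. By conformality, the numbers $|g_i|$ of the terms assigned to $i$ sum to at most $|s_i|$. Summing over $i$ gives the bound. □

## 3 Variable Fixing Algorithm

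In this section and the next we make two assumptions.

**A1.** $S$ is a bounded $M$-polyhedron. We know $n$ and $M$, and a *linear oracle* returns a maximizer of $c^Tx$ on $S$ for any integer vector $c$.

**A2.** P has an optimal pair. We know a box $Y\subset\operatorname{dom}X$ that contains $-\partial f(x^*)$ for some solution $x^*$.

One may take $Y_i=\mathbb R$ if $f_i$ grows superlinearly, and $Y_i=\{-f_i'\}$ if $f_i$ is affine. If $f_i$ is finite on a neighborhood of the range $[l_i,u_i]$ of $x_i$ on $S$, one may take $Y_i=[-f_i'(u_i+),-f_i'(l_i-)]$.

Unless other parameters are named, *polynomial* means bounded by a polynomial in $n$ and $\log M$. *Size* means binary encoding length. We need four known results.

**T1** (Ref. 16). Given $z\in\mathbb Q^n$ and a rational $\epsilon\in(0,1)$, one can find, in time polynomial in their size, an integer $\sigma$ with $1\le\sigma\le2^{n^2}\epsilon^{-n}$ and $c\in\mathbb Z^n$ with $\|\sigma z-c\|\le\epsilon$.

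**T2** (Ref. 11). Given $a\in\mathbb R^n$ and an integer $R\ge1$, one can find $\bar a\in\mathbb Z^n$ such that $\bar a^Tg$ and $a^Tg$ have the same sign for all integer $g$ with $\|g\|\le R$. The operation count and the size of $\bar a$ are polynomial in $n$ and $\log R$. (The construction applies T1 to truncations of normalized vectors, so it also works for real $a$.)

**T3** (Ref. 17, Theorem 6.4.1). Given a strong separation oracle for a rational polyhedron and a bound on its facet complexity, one can find a point of it, or establish that it is empty, in oracle-polynomial time.

**T4** (Refs. 10 and 18). A linear program with a rational matrix and otherwise real data can be solved in a number of operations polynomial in the size of the matrix. In particular, A1 holds for (2) with integer $A$, and each call of the linear oracle takes a number of operations polynomial in the size of $A$.

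Call $p$ *$R$-small* if $p=p'/k$ with $p'\in\mathbb Z^n$, $\|p'\|\le R$ and $k\in\{1,\dots,R\}$.

**Lemma 3.1.** There is a procedure that poses rational queries $q^j$, receives arbitrary replies $a^j\in\mathbb R^n$, and ends in a state where every $R$-small $p$ satisfies

$$(a^j)^T(p-q^j)\ge0\quad\text{for some }j. \tag{6}$$

Its operation count and query sizes are bounded by a fixed polynomial in $n$ and $\log R$.

**Proof.** Run T3 with a complexity bound valid for all $R$-small singletons. Stop if a reply is zero, since (6) then holds. Otherwise use T2 to replace $a^j$ by a nonzero integer vector that has the same sign on $p-q^j$ for all $R$-small $p$, and return it to T3 as a separating vector. Cut the run off at its time bound. If T3 outputs a point, pose that point as a last query.

If (6) failed for an $R$-small $p$, all answers given to T3 would be valid for the polyhedron $\{p\}$. Then T3 would output $p$, and the last query would satisfy (6). □

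The algorithm maintains a face $\Phi$, obtained from $S$ by successively maximizing at most $n$ integer vectors of polynomial size. The linear oracle extends to such faces. If $\Phi'$ is the face of $\Phi$ maximizing the integer vector $c'$, then Lemma 2.1(a) shows that maximizing $(n\kappa\|c\|+1)c'+c$ on $\Phi$ maximizes the integer vector $c$ on $\Phi'$. Sizes grow additively in this recursion. Real objectives reduce to integer ones by T2 and Lemma 2.1(a).

We can also compute $\operatorname{aff}\Phi$. Maximizing and minimizing a nonzero vector orthogonal to all directions and equation normals found so far yields a new direction or a new equation, so $n$ such steps suffice. Since short vectors span $\operatorname{lin}\Phi$, the orthogonal projector $\Pi$ onto it is rational of polynomial size. Continued fractions recover its binary encoding.

The next lemma takes the place of the Bitran–Hax feasibility check.

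**Lemma 3.2.** Suppose that, for each $c\in\mathbb Z^n$, a routine supplies a point $b(c)$ with $c^Tb(c)\le h_\Phi(c)$. Then polynomially many operations and calls produce points $b(c)$ whose bounding box meets $\Phi$. All vectors $c$ used satisfy $\|c\|\le H$, where $H$ is a positive integer of polynomial size depending only on $n$ and $M$.

**Proof.** Apply Lemma 3.1 with $R=\kappa$. Given a query $q$, clear its denominators to obtain $c$, find a maximizer $x$ of $c^Tx$ on $\Phi$, and reply $a:=x-b(c)$. Then $a^Tq\ge0$.

Suppose that the bounding box $B$ of the points $b(c)$ misses $\Phi=\{x:Cx\le d\}$. By separation and linear programming duality, some $v=C^T\mu$ with $\mu\ge0$ satisfies $d^T\mu<\min_{x\in B}v^Tx$. Both sides are additive over the conformal decomposition of Lemma 2.1(b), so one of its terms satisfies the same strict inequality. After scaling, we obtain a short $p$ with $h_\Phi(p)<\min_{x\in B}p^Tx$. Thus $(a^j)^Tp<0\le(a^j)^Tq^j$ for all $j$, contrary to (6). □

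Put $\bar\sigma:=2^{n^2}(4n\kappa)^n$ and $T:=50n^4\kappa^3\bar\sigma H$. Both have polynomial size.

**Algorithm 3.1.**

**Step 0. Initialization.** Set $\Phi:=S$.

**Step 1. Restricted subproblem.** If $\Phi$ is a point, return it. Otherwise compute $\operatorname{aff}\Phi$ and $\Pi$, and use T4 to find $e$ solving
$$\min\{\|e\|:\ \Pi(y-e)=0,\ y\in Y\}. \tag{7}$$
Obtain $\hat x$ and $w$ from O3, and set $\hat y:=w+e$.

**Step 2. Knapsack search.** Apply Lemma 3.2, obtaining $t(c)$ and $b(c)$ from O2 with data $(\hat y,c,h_\Phi(c))$. Let $B$ be the resulting bounding box. Set
$$\Delta:=\max_c\,t(c)\|c\|,\qquad\rho:=\Delta+\|e\|,$$
where $c$ ranges over the vectors used.

**Step 3. Stopping test.** If $\rho=0$, return a point of $B\cap\Phi$.

**Step 4. Multiplier approximation.** Set $\delta:=\rho/T$. Find a rational vector $p$ of polynomial size such that some multiplier $y$ for $\Phi$ satisfies
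$$\|y-w-\delta p\|\le2n\kappa\delta. \tag{8}$$

**Step 5. Fixing.** Apply T1 to $z:=\Pi p/\|\Pi p\|$ with $\epsilon=1/(4n\kappa)$, obtaining $\sigma$ and $c$. Replace $\Phi$ by its face on which $c^Tx$ is maximal, and go to Step 1.

The tilt $e$ makes the restricted subproblem solvable, and it vanishes when $Y=\mathbb R^n$. In the case (2), passing to a proper face fixes at least one more variable at a bound. Steps 3 and 4 are implemented below.

## 4 Convergence of the Variable Fixing Algorithm

In Lemmas 4.1–4.4 we consider an iteration at which $\Phi$ contains all solutions of P and is not a point. An optimal pair for $S$ is then an optimal pair for $\Phi$. Theorem 2.1 shows that the calls of O3 and O2 are legitimate. Indeed, their feasible sets contain $x^*\in\operatorname{dom}\partial f$, and the dual condition follows from (7) and from $\hat x\in X(\hat y)$, respectively.

**Lemma 4.1.** The following statements hold at Step 2.

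(a) $B\cap\Phi\ne\emptyset$, and each point of $B$ lies in $X(\hat y+s)$ for some $s$ with $\|s\|\le\Delta$.

(b) If $X(\hat y+s)$ meets $\Phi$, then $\Delta\le H\|s\|$.

(c) Every multiplier $y$ for $\Phi$ satisfies $\rho\le5n\kappa H\|\Pi y\|$.

**Proof.** (a) The first assertion is Lemma 3.2. The union of the sets $X(\hat y+s)$ over $\|s\|\le\Delta$ is a product of intervals and contains every $b(c)$ used. Hence it contains $B$.

(b) Let $x\in\Phi\cap X(\hat y+s)$, and suppose that $t(c)>\|s\|$ for some $c$ used. Choose $t'$ with $\|s\|<t'<t(c)$. Since each $\operatorname{dom}X_i$ is an interval, there is $b'\in X(\hat y+t'c)$. Since $c$ is integer, $t'c_i-s_i$ has the sign of $c_i$ whenever $c_i\ne0$. Therefore (4) gives
$$h_\Phi(c)=c^Tb(c)\le c^Tb'\le c^Tx\le h_\Phi(c).$$
So $(t',b')$ satisfies the conditions of O2, which contradicts the minimality of $t(c)$. Thus $t(c)\le\|s\|$ for every $c$ used.

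(c) Put $s:=\Pi y$. Since $y\in-\partial f(x^*)\subset Y$ and $\Pi(y-s)=0$, (7) gives $\|e\|\le\|s\|$. The objective $f(x)+s^Tx$ has the optimal pair $(x^*,y-s)$ on $\operatorname{aff}\Phi$. Apply Lemma 2.2 to this objective with $\tilde x=\hat x$, $v=w$ and perturbation $e-s$. We obtain a multiplier $w'$ with $\|w'-w\|\le2n\kappa\|s\|$. It pairs with $x^*$, so $x^*\in X(w'+s)$. Moreover,
$$\|w'+s-\hat y\|\le(2n\kappa+2)\|s\|\le4n\kappa\|s\|.$$
Part (b) yields $\Delta\le4n\kappa H\|s\|$, and (c) follows. □

**Lemma 4.2.** If $\rho=0$, every point of $B\cap\Phi$ solves P, and such a point can be found with polynomial work.

**Proof.** Here $\hat y=w$, and $B\subset X(w)$ by Lemma 4.1(a). Since $w^Tx$ is constant on $\Phi$, each $x\in B\cap\Phi$ forms with $w$ an optimal pair for $\Phi$. Hence it solves P.

To find such a point, treat $i=1,\dots,n$ in turn. Let $\tau:=\min\{x_i:x\in B\cap\Phi\}$. Apply Lemma 3.2, now taking for $b(c)$ a point of $\{x\in B:c^Tx\le h_\Phi(c)\}$ with least $i$th coordinate. Such a point is found in $O(n)$ operations, and $b_i(c)\le\tau$. The new bounding box lies in $B$ and meets $\Phi$, so the largest $b_i(c)$ equals $\tau$. Replace the $i$th side of $B$ by $\{\tau\}$ and continue. □

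**Lemma 4.3.** If $\rho>0$, Step 4 can be executed with polynomially many operations and calls of O1 and the linear oracle.

**Proof.** Put $k_i:=\lfloor e_i/\delta\rfloor$. Since $|k_i|\le T$, bisection finds it. Define
$$\psi_i(\pi):=\varphi_i\big(\hat y_i+\delta(\pi-k_i)\big)/\delta.$$
Let $\bar\psi_i$ interpolate $\psi_i$ linearly between consecutive integers, with value $\infty$ between two integers if either endpoint value is infinite. It is closed and convex, and it is finite at $k_i$.

For any $\xi$, put $\theta(\pi):=\psi_i(\pi)+\xi\pi$ and $\bar\theta(\pi):=\bar\psi_i(\pi)+\xi\pi$. We have:

$$\text{each minimizer of }\theta\text{ or }\bar\theta\text{ is within distance }1\text{ of a minimizer of the other.} \tag{9}$$

Indeed, if $\pi$ minimizes $\theta$, then $\lfloor\pi\rfloor$ or $\lceil\pi\rceil$ minimizes $\bar\theta$. If an integer $\pi$ minimizes $\bar\theta$, then $\theta(\pi)\le\theta(\pi\pm1)$, so $\theta$ has a minimizer in $[\pi-1,\pi+1]$. If a noninteger minimizes $\bar\theta$, then $\theta$ has equal finite values at the adjacent integers and a minimizer between them. By (3), $\pi$ minimizes $\theta$ exactly when $\xi\in X_i(\hat y_i+\delta(\pi-k_i))$.

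Consider the auxiliary objective $\bar f$ with $\bar f_i(\xi):=\sup_\pi\{-\pi\xi-\bar\psi_i(\pi)\}$, and let $\bar X$ be the corresponding map. Its dual function on $\Phi$ is
$$\Psi(p):=\sum_i\bar\psi_i(p_i)+h_\Phi(p).$$
By Lemma 4.1(a) and (9), $\Phi$ meets $\bar X(p')$ for some $p'$ with $\|p'\|\le\|k\|+\Delta/\delta+1\le3T$. Theorem 2.1 gives an optimal pair for $\bar f$ on $\Phi$. Lemma 2.2 with $v=0$ then gives a minimizer of $\Psi$ in the cube $\|p\|\le3n\kappa T$.

Cut this cube by the hyperplanes $p_i=j$ for integers $j$, and $g^Tp=0$ for short $g\ne0$. By Lemma 2.1(a), $h_\Phi$ is linear on each cell. Thus $\Psi$ is affine on each cell of its domain and has a minimizer $p^*$ at a vertex. By Cramer's rule, $p^*$ is $R$-small for $R:=n!\,(3n\kappa T)^n$.

Run Lemma 3.1 with this $R$. If $\Psi(q)<\infty$, reply with a subgradient of $\Psi$ at $q$. The value and a subgradient require $O(n)$ calls of O1 and one linear optimization. If $\bar\psi_i(q_i)=\infty$ for some $i$, reply with the $i$th unit vector multiplied by the sign of $q_i-k_i$. Replies of the second kind violate (6) for $p^*$. Hence (6) holds at a query with finite value, and that query minimizes $\Psi$ by the subgradient inequality.

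Let $p$ be a query of least value. It is a multiplier for $\bar f$, so there is $\tilde x\in\Phi\cap\bar X(p)$ with $p^T\tilde x=h_\Phi(p)$. Put $v:=w+\delta p$. Then $v^T\tilde x=h_\Phi(v)$. By (9) and $\|e-\delta k\|\le\delta$, we have $\tilde x\in X(v+s)$ for some $s$ with $\|s\|\le2\delta$. Lemma 2.2 gives (8). □

**Lemma 4.4.** Step 5 is well defined, and it produces a proper face of $\Phi$ containing all solutions of P.

**Proof.** Let $y$ satisfy (8), and put $\lambda:=\delta\|\Pi p\|$. Since $\Pi w=0$, we have $\|\Pi y-\delta\Pi p\|\le2n^2\kappa\delta$. Lemma 4.1(c) and the choice of $T$ give $\|\Pi y\|\ge10n^3\kappa^2\bar\sigma\delta$. Hence $\lambda\ge8n^3\kappa^2\bar\sigma\delta>0$, and
$$\Big\|\frac\sigma\lambda\Pi y-c\Big\|\le\frac{2n^2\kappa\delta\bar\sigma}{\lambda}+\|\sigma z-c\|\le\frac1{2n\kappa}.$$
Let $g$ be a short feasible direction of $\Phi$ at a solution of P. Then $(\Pi y)^Tg=y^Tg\le0$, so $c^Tg\le1/2$. Integrality gives $c^Tg\le0$. By Lemma 2.1(a), that solution maximizes $c^Tx$ on $\Phi$.

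Finally, $z\in\operatorname{lin}\Phi$ and $c^Tz\ge\sigma\|z\|_2^2-1/4>0$. So $c^Tx$ is not constant on $\Phi$. □

We can now state the first main result.

**Theorem 4.1.** Under A1–A2, Algorithm 3.1 returns an exact solution of P. It calls O3 at most $\dim S\le n$ times. The numbers of operations and of calls of O1, O2 and the linear oracle are bounded by a polynomial in $n$ and $\log M$.

**Proof.** By Lemma 4.4 and induction, $\Phi$ always contains all solutions, and each completed iteration lowers its dimension. The vectors $c$ of Step 5 satisfy $\|c\|\le\bar\sigma+1$, so the linear oracle extends to $\Phi$ as described in Section 3. The output is optimal, trivially at Step 1 and by Lemma 4.2 at Step 3. The work per iteration is polynomial by T1, T4 and Lemmas 3.2, 4.2 and 4.3. □

## 5 A Modification for Arbitrary Real Constraints

For a real matrix, the constant in Lemma 2.2 cannot be bounded in terms of $n$. We therefore measure progress by duality gaps and eliminate candidate faces. Assumptions A1–A2 are replaced by the following.

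**A3.** $S$ is given explicitly by real inequalities, P has an optimal pair, and the intervals $\operatorname{dom}\partial f_i$ and $\operatorname{dom}X_i$ are known.

We use O3 only with $e=0$, but we need more one-dimensional oracles.

**O4.** Evaluate $f_i$. Find the endpoints of a level set $\{\xi:f_i(\xi)+\eta\xi\le\alpha\}$ or $\{\eta:\varphi_i(\eta)+\xi\eta\le\alpha\}$. Compute a line search value $\min_{\tau\ge0}f(x+\tau c)$.

Let $\nu$ be the number of faces of $S$, and write $h:=h_S$. Put
$$F_i(\xi,\eta):=f_i(\xi)+\varphi_i(\eta)+\xi\eta\ge0,\qquad F(x,y):=\sum_iF_i(x_i,y_i).$$
For $x\in S$, the duality gap is a sum of $n+1$ nonnegative terms:
$$G(x,y):=f(x)+\varphi(y)+h(y)=F(x,y)+[h(y)-y^Tx]. \tag{10}$$

For a face $\Phi$, let $N_\Phi:=\{y:y^Tx=h(y)\text{ for all }x\in\Phi\}$ be its normal cone, and define
$$\omega(\Phi):=\inf\{G(x,y):x\in\Phi,\ y\in N_\Phi\}.$$
Call $\Phi$ *admissible* if it meets $\operatorname{dom}\partial f$ and $N_\Phi$ meets $\operatorname{dom}X$. In that case $\omega(\Phi)<\infty$. Fix an optimal pair $(x^*,y^*)$. The smallest face $\Phi^*$ containing $x^*$ has $y^*\in N_{\Phi^*}$, so it is admissible.

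We twice use a standard *halving argument*. Suppose that each of $Z\ge1$ objects has a fixed value. At each step we draw one uniformly and retain only objects of strictly smaller value (or, throughout, strictly larger value). The expected number remaining is then at least halved at each step. So the expected number of draws is at most
$$\sum_{j\ge0}\min\{1,2^{-j}Z\}\le\log_2Z+3. \tag{11}$$

**Lemma 5.1.** For an admissible face $\Phi$, one call of O3 and an expected number $O(n(n+\log\nu))$ of other oracle calls yield $x\in S$ and $y$ with $G(x,y)\le n\,\omega(\Phi)$.

**Proof.** By Theorem 2.1, O3 supplies an optimal pair $(\hat x,\hat y)$ for $\operatorname{aff}\Phi$, and $F(\hat x,\hat y)=0$. For $x\in\Phi$ and $y\in N_\Phi$, we have $(x-\hat x)^T(y-\hat y)=0$. Expanding gives
$$G(x,y)=F(x,\hat y)+F(\hat x,y). \tag{12}$$
Let $(\theta,Q)$ be either $(F(\cdot,\hat y),\Phi)$ or $(F(\hat x,\cdot),N_\Phi)$. By (12), it suffices to find $u\in Q$ with $\theta(u)\le n\inf_Q\theta$. In both cases $\theta=\sum_i\theta_i$, each $\theta_i$ attains the minimum value zero, $Q$ meets $\operatorname{dom}\partial\theta$, and $Q$ has at most $\nu$ faces.

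Intersect the normal cones of the faces of $Q$ with the closed orthants. Let $\mathcal C$ contain one generator of each extreme ray of the resulting cones. Each such ray is the intersection of a normal cone with a face of an orthant, so $|\mathcal C|\le3^n\nu$.

Say that $c$ *separates* a box $B$ if $h_Q(c)<\inf_{u\in B}c^Tu$. Any box missing $Q$ is separated by some vector. Decompose this vector into extreme rays of one of the above cones. Both sides of the inequality are additive over this decomposition, so some $c\in\mathcal C$ separates the box.

For $c\in\mathcal C$, define
$$E(c):=\min\{\theta(u):c^Tu\le h_Q(c)\}\le\inf_Q\theta.$$
This problem has an optimal pair by Theorem 2.1. In the first case, O2 and evaluations give $E(c)$. In the second case, $h_Q(c)=0$ and duality gives $E(c)=f(\hat x)-\min_{\tau\ge0}f(\hat x+\tau c)$, which O4 supplies.

Let $B(E):=\{u:\theta_i(u_i)\le E\text{ for all }i\}$. This box is found with $O(n)$ calls. Start with $E:=0$. While $B(E)$ misses $Q$, draw $c$ uniformly from the members of $\mathcal C$ that separate it, and set $E:=E(c)$.

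If $E(c')\le E$, a minimizer defining $E(c')$ lies in $B(E)$, so $c'$ does not separate $B(E)$. Thus $E$ increases, and only separators $c'$ with $E(c')>E(c)$ survive the draw of $c$. By (11), the expected number of draws is $O(n+\log\nu)$. At the end, any $u\in B(E)\cap Q$ satisfies $\theta(u)\le nE\le n\inf_Q\theta$. □

**Lemma 5.2.** Let $x\in S$ and $g:=G(x,y)<\infty$. Then:

(a) If $g>0$, $O(n^4)$ calls of O1 and O4 yield $x'\in S$ and $y'$ with $G(x',y')\le g/(4n^2)$.

(b) With $O(n)$ such calls one can construct a *screening test* that $\Phi^*$ passes, and such that every face passing it has $\omega\le(2n+1)g$.

**Proof.** Optimality gives $G(x^*,y)\le g$ and $G(x,y^*)\le g$. So all terms of (10) for these two pairs are at most $g$.

(a) Put $k:=8n^3$. Find the level intervals of each $F_i(\cdot,y_i)$ at the levels $jg/k$, $j=1,\dots,k$. Let $\bar F_i(\xi)$ be the least of these levels whose interval contains $\xi$, or $\infty$ if there is none. Then
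$$\bar F_i\ge F_i(\cdot,y_i),\qquad\bar F_i(x_i^*)\le F_i(x_i^*,y_i)+g/k.$$
Minimize $\sum_i\bar F_i(x_i')+h(y)-y^Tx'$ over $x'\in S$, by solving one linear program for each choice of levels. The minimizer satisfies $G(x',y)\le G(x^*,y)+ng/k$, that is, $f(x')\le f(x^*)+ng/k$.

Apply the same construction to $F_i(x_i,\cdot)$ and the nonnegative polyhedral function $h(y')-x^Ty'$. It gives $y'$ within $ng/k$ of the minimum of $\varphi+h$. Adding the two errors proves (a).

(b) Define the polyhedra
$$U:=\{x'\in S:\ F_i(x_i',y_i)\le g\text{ for all }i,\ \ h(y)-y^Tx'\le g\},$$
$$V:=\{y':\ F_i(x_i,y_i')\le g\text{ for all }i,\ \ h(y')-x^Ty'\le g\}.$$
A face $\Phi$ passes if it meets $U$ and $N_\Phi$ meets $V$. Since $x^*\in U$ and $y^*\in V$, the face $\Phi^*$ passes. For $x'\in U$ and $y'\in V$, (10) gives
$$G(x',y')=G(x',y)+G(x,y')-G(x,y)\le(2n+1)g.\qquad\square$$

**Algorithm 5.1.**

**Step 0. Initialization.** List all admissible faces.

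**Step 1. Restricted subproblem.** Draw $\Phi$ uniformly from the list, and obtain $(x,y)$ by Lemma 5.1.

**Step 2. Stopping test.** If $G(x,y)=0$, return $x$.

**Step 3. Elimination.** Improve the pair by Lemma 5.2(a). Delete the faces that fail the screening test of the improved pair, and go to Step 1.

**Theorem 5.1.** Under A3, Algorithm 5.1 returns an exact solution of P. The expected number of calls of O3 is at most $\log_2\nu+3$. The expected number of calls of O1, O2 and O4 is $O\big((n^4+n\log\nu)(1+\log\nu)\big)$. For (2) with any real matrix $A$, these numbers are at most $1.59n+3$ and $O(n^5)$. The number of arithmetic operations is finite, but it may be exponential.

**Proof.** The face $\Phi^*$ is never deleted, so the list stays nonempty. If Step 2 does not stop, then $\omega(\Phi)>0$ by Lemma 5.1. By Lemmas 5.1–5.2, every face $\Phi'$ surviving Step 3 satisfies
$$\omega(\Phi')\le\frac{2n+1}{4n}\,\omega(\Phi)<\omega(\Phi).$$
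Thus the algorithm stops, necessarily with zero gap, and (11) bounds the expected number of iterations. Conditionally on the past, each iteration uses one call of O3 and an expected number $O(n^4+n\log\nu)$ of other calls. All remaining tasks are finite computations with known polyhedra and intervals. Finally, a face of (2) is determined by the variables fixed at each bound, so $\nu\le3^n$. □

## 6 Relations with Other Methods

### 6.1 The Knapsack Method

Algorithm 3.1 keeps the loop of Refs. 2–3: solve a restricted subproblem, then stop or fix permanently. Only the fixing test is different. For $f_i(\xi)=\frac12d_i\xi^2-a_i\xi$ with $d_i>0$, oracle O2 at Step 2 returns
$$t(c)=\max\{0,\ c^T\hat x-h_\Phi(c)\}\Big/\sum_ic_i^2/d_i\qquad(c\ne0).$$
This is essentially the multiplier formula (10) of Ref. 3. Oracle O3 is then a linear system, so all the oracles reduce to rational arithmetic.

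### 6.2 Strongly Polynomial Methods

Fixing a variable from an approximation of a projected cost vector is due to Tardos (Ref. 10), and the rounding in Step 5 is that of Frank and Tardos (Ref. 11). Here the cost vector is an unknown multiplier.

Solving a restricted subproblem and then moving to the scale of its error is Végh's idea (Ref. 8). For quadratics, Ref. 9 finds this scale by linear programming and combines it with a local solver. Lemmas 3.2 and 4.1 find it for general separable convex functions. Our oracles differ from Végh's in also allowing linear terms in the objective and in supplying conjugate values rather than derivatives.

Lemma 2.2 and the interpolation in Lemma 4.3 are dual versions of proximity arguments from Ref. 6. Minimizing a convex function with a small rational minimizer by cutting planes is a technique of Refs. 17 and 19. The halving argument is the usual one from randomized selection.

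### 6.3 Limitations

Both theorems are reductions, and their subproblems need not have closed-form solutions. Unlike the abstract method of Ref. 13, they rely on separability and on the one-dimensional oracles. Algorithm 3.1 uses the ellipsoid method and lattice reduction, and we make no claim of practical efficiency. We do not know whether the oracle bounds of Theorem 5.1 can be attained with strongly polynomial arithmetic work.

## References

1. PATRIKSSON, M., *A Survey on the Continuous Nonlinear Resource Allocation Problem*, European Journal of Operational Research, Vol. 185, pp. 1–46, 2008.
2. BITRAN, G. R., and HAX, A. C., *Disaggregation and Resource Allocation Using Convex Knapsack Problems with Bounded Variables*, Management Science, Vol. 27, pp. 431–441, 1981.
3. KIWIEL, K. C., *Variable Fixing Algorithms for the Continuous Quadratic Knapsack Problem*, Research Report RB/61/2006, Systems Research Institute, Warsaw, 2006.
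4. FUJISHIGE, S., *Lexicographically Optimal Base of a Polymatroid with Respect to a Weight Vector*, Mathematics of Operations Research, Vol. 5, pp. 186–196, 1980.
5. GROENEVELT, H., *Two Algorithms for Maximizing a Separable Concave Function over a Polymatroid Feasible Region*, European Journal of Operational Research, Vol. 54, pp. 227–236, 1991.
6. HOCHBAUM, D. S., and SHANTHIKUMAR, J. G., *Convex Separable Optimization Is Not Much Harder than Linear Optimization*, Journal of the ACM, Vol. 37, pp. 843–862, 1990.
7. HOCHBAUM, D. S., *Lower and Upper Bounds for the Allocation Problem and Other Nonlinear Optimization Problems*, Mathematics of Operations Research, Vol. 19, pp. 390–409, 1994.
8. VÉGH, L. A., *A Strongly Polynomial Algorithm for a Class of Minimum-Cost Flow Problems with Separable Convex Objectives*, SIAM Journal on Computing, Vol. 45, pp. 1729–1761, 2016.
9. CUI, B., LI, H., and MIAO, X., *Extending Tardos's Theorem to Separable Convex Quadratic Programming*, arXiv:2610.07465, 2026.
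10. TARDOS, É., *A Strongly Polynomial Algorithm to Solve Combinatorial Linear Programs*, Operations Research, Vol. 34, pp. 250–256, 1986.
11. FRANK, A., and TARDOS, É., *An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization*, Combinatorica, Vol. 7, pp. 49–65, 1987.
12. LI, Y., TANG, J., and FANG, C., *Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations*, arXiv:2612.15390, 2026.
13. GÄRTNER, B., *A Subexponential Algorithm for Abstract Optimization Problems*, SIAM Journal on Computing, Vol. 24, pp. 1018–1035, 1995.
14. ROCKAFELLAR, R. T., *Convex Programming and Systems of Elementary Monotonic Relations*, Journal of Mathematical Analysis and Applications, Vol. 19, pp. 543–564, 1967.
15. ROCKAFELLAR, R. T., *The Elementary Vectors of a Subspace of $\mathbb R^N$*, Combinatorial Mathematics and Its Applications, Edited by R. C. Bose and T. A. Dowling, University of North Carolina Press, Chapel Hill, pp. 104–127, 1969.
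16. LENSTRA, A. K., LENSTRA, H. W., and LOVÁSZ, L., *Factoring Polynomials with Rational Coefficients*, Mathematische Annalen, Vol. 261, pp. 515–534, 1982.
17. GRÖTSCHEL, M., LOVÁSZ, L., and SCHRIJVER, A., *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.
18. VAVASIS, S. A., and YE, Y., *A Primal-Dual Interior Point Method Whose Running Time Depends Only on the Constraint Matrix*, Mathematical Programming, Vol. 74, pp. 79–120, 1996.
19. JIANG, H., *Minimizing Convex Functions with Rational Minimizers*, arXiv:2007.01445, 2020.
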